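\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Xt}{\widetilde X}
\newcommand{\xb}{\bar x}

\title{A Short Convergence Proof for Primal-Dual Constraint Extrapolation\\ with Semi-Infinite Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence rates of PD-ConEx, the single-loop method of Thilakasiri and Boob for monotone variational inequalities with semi-infinite constraints. The proof covers all four curvature regimes and keeps the smooth and nonsmooth components separate. An exact penalty reduces feasibility to the single most violated constraint. The primal, multiplier and index updates are then three instances of one recursion, and adding three copies of one estimate gives every rate. The argument also allows a nonsmooth operator, and it corrects several slips in the original statements.
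\end{abstract}

\section{Introduction}

Many equilibrium and robust decision problems can be posed as a variational inequality (VI). Given a monotone operator $F$, one looks for
\begin{equation}\label{eq:vi}
x^*\in\Xt\quad\text{with}\quad \ip{F(x^*)}{x-x^*}\ge0\quad\forall x\in\Xt .
\end{equation}
We are concerned with feasible sets cut out by infinitely many inequalities,
\begin{equation}\label{eq:feas}
\Xt=\{x\in X:\ g_i(x,y^i)\le0\ \ \forall y^i\in Y_i,\ i=1,\dots,m\},
\end{equation}
where each $g_i$ is convex-concave and one can project onto $X$ and $Y_i$, but not onto $\Xt$.

Thilakasiri and Boob \cite{TB} solve \eqref{eq:vi}--\eqref{eq:feas} by a primal-dual constraint extrapolation method, PD-ConEx. Their main result \cite[Theorems 2.5--2.8]{TB} bounds the VI gap and the worst constraint violation of its output. There are four regimes, according to whether $F$ is strongly monotone and whether the $g_i$ are strongly concave in the index. Our purpose is to prove this result more simply, for the same algorithm.

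\subsection{Literature Review}

Constraint extrapolation is due to Boob, Deng and Lan \cite{BDL}. Boob, Deng and Khalafi \cite{BDK} carried it to VIs with finitely many constraints. Yao, Lin and Yang \cite{YLY} added an index update to treat convex semi-infinite programs. PD-ConEx combines the last two methods, and the proofs in \cite{TB,YLY} are the closest to ours. Both split a primal-dual gap function into three parts and measure the index variables in a norm weighted by the multipliers. In \cite{TB} the three one-step bounds are merged before they are summed. This leaves three families of cross terms and three terminal terms, each of which needs its own estimate.

The tools we use in their place are known. Correcting a predicted gradient by the last prediction error is the optimistic method, which goes back to Popov \cite{Popov}. Versions with one projection per step are analyzed by Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}, Malitsky and Tam \cite{MT}, Kotsalis, Lan and Li \cite{KLL}, and Jiang and Mokhtari \cite{JM}. Lemma~\ref{lem:step} below is a weighted form of their basic estimate, with the usual potential. Treating the comparison point as one more iterate is a familiar device in online learning \cite{Orabona}.

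Adding the regret bounds of several players, so that the movement terms of one absorb the prediction errors of another, is the technique of \cite{RS,SALS}; see also \cite{WAL}. In robust optimization, the index of a constraint is viewed as an online learner in \cite{BHKM,HK}. Exact penalties are classical \cite{HM}. For a VI with one constraint, the argument behind \eqref{eq:pen} appears, for instance, in \cite[Corollary 1]{WLO}.

\subsection{Contributions}

Our contribution is an arrangement of these tools that removes most of the earlier computation.

First, we bound an exact penalty function rather than a primal-dual gap. Only the constraint that is most violated at the output matters, so we follow one index sequence instead of $m$. No multiplier-weighted norms or block matrices are needed.

Second, we write all three updates as the same recursion and telescope it once, before any coupling between the blocks is considered. The three resulting inequalities are linked only by the linearized constraint values, which cancel, and by the primal step lengths. Their sum is Proposition~\ref{prop:main}, and the rates in Table~\ref{tab:rates} follow by substitution.

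Finally, the statements in \cite{TB} need some repair, as the counterexamples in Section~\ref{app:corr} show. We include the nonsmoothness constant $H$ of the operator, and we take $M_g$ to be the Lipschitz constant of the whole constraint map. In the strongly monotone case we restore a lost factor $2$ and a lost summand, and we shift one step size by one index. Section~\ref{app:tau} shows that the rates also hold without this shift. All other constants are at least as good as the original ones. We do not treat the adaptive and saddle-point variants in \cite{TB}, which are different algorithms.

\subsection{Notation and Preliminaries}

Norms are Euclidean unless marked otherwise, and $\Pi_Z$ is the projection onto $Z$. The sets $X\subset\R^n$ and $Y_i$ are nonempty, convex and compact, with diameters at most $D_X$ and $D_y>0$. Put $Y=Y_1\times\dots\times Y_m$ and $g(x,y)=(g_i(x,y^i))_{i=1}^m$. The rows of $g'_x(x,y)\in\R^{m\times n}$ are selected subgradients of the $g_i$ in $x$, and $g'_{i,y}$ is a selected supergradient in $y^i$. The linearized constraint map and the worst violation are
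\[
\ell_g(x;x',y):=g(x',y)+g'_x(x',y)(x-x'),\qquad
v(x):=\max\Big\{0,\ \max_{i}\max_{y^i\in Y_i}g_i(x,y^i)\Big\}.
\]
The following assumptions are in force throughout.

\begin{assumption}[Monotonicity and convexity]\label{as:cvx}
There are $\mu_F,\mu_y\ge0$ such that $\ip{F(x)-F(x')}{x-x'}\ge\mu_F\norm{x-x'}^2$ on $X$, and each $g_i$ is convex in $x$ and $\mu_y$-strongly concave in $y^i$.
\end{assumption}

\begin{assumption}[KKT point]\label{as:kkt}
There are $x^*\in\Xt$, $\lambda^*\in\R^m_+$, $y_*\in Y$ and $\xi_i\in\partial_xg_i(x^*,y_*^i)$ such that $\lambda_i^*g_i(x^*,y_*^i)=0$ for all $i$, and $\ip{F(x^*)+\sum_i\lambda_i^*\xi_i}{x-x^*}\ge0$ for all $x\in X$.
\end{assumption}

\begin{assumption}[Composite smoothness]\label{as:lip}
There are nonnegative constants, with $M_g>0$, such that for all $x,x'\in X$, $y,\tilde y\in Y$ and all $i$:
\begin{itemize}
\item[(a)] $\norm{F(x)-F(x')}\le L_F\norm{x-x'}+H$;
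\item[(b)] each entry of $g(x,y)-\ell_g(x;x',y)$ is at most $\frac12L_g^{xx}\norm{x-x'}^2+H_g^x\norm{x-x'}$;
\item[(c)] $\norm{g'_{i,y}(x,y^i)-g'_{i,y}(x',\tilde y^i)}\le L_g^{yx}\norm{x-x'}+L_g^{yy}\norm{y^i-\tilde y^i}+H_g^y$;
\item[(d)] $\norm{g(x,y)-g(x',y)}$ and $\norm{g'_x(x',y)(x-x')}$ are at most $M_g\norm{x-x'}$.
\end{itemize}
\end{assumption}

We abbreviate $\Lambda_*:=\norm{\lambda^*}_1+1$ and $H_*:=H+\Lambda_*H_g^x$. A sum written $\sum_k$ runs over $k=0,\dots,K-1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{cccl}
\hline
$\mu_F$&$\mu_y$&Theorem&Order of the VI gap and of the violation\\
\hline
$>0$&$>0$&\ref{thm:strong}(i)&$\dfrac{\mathcal L+M_g^2/\mu_F}{K^2}+\dfrac{(H+H_g^x)^2}{\mu_FK}+\dfrac{(H_g^y)^2}{\mu_yK}$\\
$>0$&$=0$&\ref{thm:strong}(ii)&$\dfrac{\mathcal L+M_g^2/\mu_F}{K^2}+\dfrac{(H+H_g^x)^2}{\mu_FK}+\dfrac{L_g^{yy}}{K}+\dfrac{H_g^y}{\sqrt K}$\\
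$=0$&$>0$&\ref{thm:mono}(i)&$\dfrac{\mathcal L+M_g}{K}+\dfrac{H+H_g^x}{\sqrt K}+\dfrac{(H_g^y)^2\log(K+1)}{\mu_yK}$\\
$=0$&$=0$&\ref{thm:mono}(ii)&$\dfrac{\mathcal L+M_g}{K}+\dfrac{H+H_g^x+H_g^y}{\sqrt K}$\\[4pt]
\hline
\end{tabular}
\caption{Rates after $K$ iterations. Factors depending on $D_X$, $D_y$ and $\Lambda_*$ are suppressed, and $\mathcal L$ stands for the remaining smooth terms, which do not depend on $K$. For $H=0$ these are the four PD-ConEx rates of \cite[Table 1]{TB}.}
\label{tab:rates}
\end{table}

\section{The Primal-Dual Constraint Extrapolation Method}

Algorithm~\ref{alg} is the method of \cite{TB}, with its proximal steps written as projections. It uses positive parameters $\tau_k,\gamma_k,\sigma_k$, weights $0<t_{-1}\le t_0\le t_1\le\cdots$, and $\theta_k=t_{k-1}/t_k$.

\begin{algorithm}[ht]
\caption{PD-ConEx \cite{TB}}\label{alg}
\begin{algorithmic}[1]
\State Take $x_{-2}=x_{-1}=x_0\in X$, $y_{-1}=y_0\in Y$ and $\lambda_0=0$. Write $G_k^i:=g'_{i,y}(x_k,y_k^i)$.
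\For{$k=0,\dots,K-1$}
\State $y_{k+1}^i\gets\Pi_{Y_i}\big(y_k^i+\sigma_k^{-1}[G_k^i+\theta_k(G_k^i-G_{k-1}^i)]\big)$ for $i=1,\dots,m$
\State $q_k\gets\ell_g(x_k;x_{k-1},y_k)-\ell_g(x_{k-1};x_{k-2},y_k)$
\State $\lambda_{k+1}\gets\Pi_{\R^m_+}\big(\lambda_k+\gamma_k^{-1}[\ell_g(x_k;x_{k-1},y_{k+1})+\theta_kq_k]\big)$
\State $x_{k+1}\gets\Pi_X\big(x_k-\tau_k^{-1}[F(x_k)+g'_x(x_k,y_{k+1})^\top\lambda_{k+1}+\theta_k(F(x_k)-F(x_{k-1}))]\big)$
\EndFor
\State \Return $\xb_K:=\Gamma_K^{-1}\sum_kt_kx_{k+1}$, where $\Gamma_K:=\sum_kt_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis of PD-ConEx}

We will bound the single quantity $\ip{F(x)}{\xb_K-x}+\Lambda v(\xb_K)$ for $x\in\Xt$ and a scalar $\Lambda\ge0$. At $\Lambda=0$ it gives the VI gap. At $(x^*,\Lambda_*)$ it controls the violation. Indeed, Assumption~\ref{as:kkt} and convexity give, for $x\in X$,
\[
\ip{F(x^*)}{x-x^*}\ge-\sum_i\lambda_i^*\ip{\xi_i}{x-x^*}\ge-\sum_i\lambda_i^*g_i(x,y_*^i)\ge-\norm{\lambda^*}_1v(x),
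\]
that is,
\begin{equation}\label{eq:pen}
v(x)\le\ip{F(x^*)}{x-x^*}+\Lambda_*v(x).
\end{equation}

Each update in Algorithm~\ref{alg} aims to move against a vector $a_k$ that is known only after the step. It uses a prediction $a_k-e_{k+1}$ instead, and corrects for the previous prediction error $e_k$. The next lemma covers every recursion of this kind.

\begin{lemma}\label{lem:step}
Let $Z$ be closed and convex, $z_0\in Z$, $e_0=0$, $\eta_k>0$, and
\[
z_{k+1}=\Pi_Z\big(z_k-\eta_k^{-1}[a_k-e_{k+1}+\theta_ke_k]\big),\qquad\delta_k:=\norm{z_{k+1}-z_k}\qquad(0\le k<K).
\]
Suppose that $t_{k+1}\eta_{k+1}\le t_k(\eta_k+\mu)$ and $\norm{e_{k+1}}\le L\delta_k+r_k$ for these $k$, where $\mu,L,r_k\ge0$. Fix $z\in Z$ and put $\delta_K:=\norm{z-z_K}$. Then
\begin{equation}\label{eq:step}
\sum_kt_k\Big[\ip{a_k}{z_{k+1}-z}-\frac\mu2\norm{z_{k+1}-z}^2\Big]\le\frac{t_0\eta_0}2\norm{z-z_0}^2+E,
\end{equation}
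where $E:=\sum_kt_kr_k\delta_{k+1}-\sum_{k=0}^Kt_k(\eta_k/2-L)\delta_k^2$. If $\eta_k>2L$ for $0\le k\le K$, then
\begin{equation}\label{eq:E}
E\le\sum_k\frac{t_kr_k^2}{2\eta_{k+1}-4L}.
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition of the projection is
\[
\ip{a_k-e_{k+1}+\theta_ke_k}{z_{k+1}-z}\le\eta_k\ip{z_k-z_{k+1}}{z_{k+1}-z}
=\frac{\eta_k}2\big(\norm{z_k-z}^2-\norm{z_{k+1}-z}^2-\delta_k^2\big).
\]
Multiply by $t_k$ and split $\ip{e_k}{z_{k+1}-z}=\ip{e_k}{z_k-z}+\ip{e_k}{z_{k+1}-z_k}$. This shows that the $k$th summand in \eqref{eq:step} is at most $V_k-V_{k+1}+c_k$, where
\[
V_k:=\frac{t_k\eta_k}2\norm{z_k-z}^2-t_{k-1}\ip{e_k}{z_k-z},\qquad
c_k:=t_{k-1}\norm{e_k}\delta_k-\frac{t_k\eta_k}2\delta_k^2 .
\]
By the choice of $\delta_K$ we also have $-V_K\le c_K$, so the sum is at most $V_0+\sum_{k=0}^Kc_k$. Now \eqref{eq:step} follows from $e_0=0$ and
\[
t_k\norm{e_{k+1}}\delta_{k+1}\le t_kr_k\delta_{k+1}+\frac L2\big(t_k\delta_k^2+t_{k+1}\delta_{k+1}^2\big).
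\]
For \eqref{eq:E}, use $t_{k+1}\ge t_k$ and $r\delta-c\delta^2\le r^2/(4c)$ with $c=\eta_{k+1}/2-L$.
\end{proof}

\subsubsection{Step-size policies for the four regimes}

We first prove a bound for general step sizes and then specialize it.

\begin{proposition}\label{prop:main}
Suppose that for $0\le k\le K$,
\begin{gather}
t_{k+1}\tau_{k+1}\le t_k(\tau_k+2\mu_F),\qquad t_{k+1}\gamma_{k+1}\le t_k\gamma_k,\qquad t_{k+1}\sigma_{k+1}\le t_k(\sigma_k+\mu_y),\label{eq:c1}\\
\tau_k\ge6L_F+\frac{30M_g^2\,t_{k+1}}{t_k\gamma_{k+2}},\qquad\sigma_k\ge4L_g^{yy}.\label{eq:c2}
\end{gather}
Then for all $x\in\Xt$ and $\Lambda\ge0$,
\begin{equation}\label{eq:main}
\Gamma_K\big[\ip{F(x)}{\xb_K-x}+\Lambda v(\xb_K)\big]
\le\frac{t_0\tau_0}2\norm{x-x_0}^2+\frac{t_0\gamma_0}2\Lambda^2+3K\omega(H+\Lambda H_g^x)^2+\Lambda R+\Psi(\Lambda),
\end{equation}
where $\omega:=\max_{0\le k\le K}t_k/\tau_k$ and, with $b_k:=L_g^{xx}/2+2(L_g^{yx})^2/\sigma_{k+1}$,
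\[
R:=\frac{t_0\sigma_0}2D_y^2+2(H_g^y)^2\sum_k\frac{t_k}{\sigma_{k+1}},\qquad
\Psi(\Lambda):=\sum_kt_k\Big(\Lambda b_k-\frac{\tau_k}4\Big)\norm{x_{k+1}-x_k}^2 .
\]
\end{proposition}

\begin{proof}
The right side of \eqref{eq:main} is nondecreasing in $\Lambda$, so if $v(\xb_K)=0$ it suffices to treat $\Lambda=0$. We may therefore fix $j$ and $\hat y\in Y_j$ with $\Lambda v(\xb_K)=\Lambda g_j(\xb_K,\hat y)$. Write
\[
\ell_k:=\ell_g(x_{k+1};x_k,y_{k+1}),\qquad d_k:=\norm{x_{k+1}-x_k}\quad(k<K),\qquad d_K:=\norm{x-x_K},
\]
and let $\ell_k^j$ be the $j$th entry of $\ell_k$. We apply Lemma~\ref{lem:step} to each update, with $\eta_k=\tau_k,\gamma_k,\sigma_k$ in turn.

\emph{Primal update.} Take $a_k=F(x_{k+1})+g'_x(x_k,y_{k+1})^\top\lambda_{k+1}$, $e_k=F(x_k)-F(x_{k-1})$, $z=x$ and $(\mu,L,r_k)=(2\mu_F,L_F,H)$. By convexity and feasibility, $\ell_g(x;x_k,y_{k+1})\le g(x,y_{k+1})\le0$. Hence $g'_x(x_k,y_{k+1})(x_{k+1}-x)\ge\ell_k$ entrywise. Using $\lambda_{k+1}\ge0$ and the $\mu_F$-monotonicity of $F$ in \eqref{eq:step}, we get
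\begin{equation}\label{eq:x}
\sum_kt_k\big[\ip{F(x)}{x_{k+1}-x}+\ip{\lambda_{k+1}}{\ell_k}\big]
\le\frac{t_0\tau_0}2\norm{x-x_0}^2+H\sum_kt_kd_{k+1}-\sum_{k=0}^Kt_k\Big(\frac{\tau_k}2-L_F\Big)d_k^2 .
\end{equation}

\emph{Multiplier update.} Take $a_k=-\ell_k$, $e_k=-q_k$ (with $q_K$ given by the same formula) and $\mu=L=0$. Let $z$ be $\Lambda$ times the $j$th unit vector. Expanding the two linearizations in $q_{k+1}$, Assumption~\ref{as:lip}(d) allows $r_k=M_g(d_k+2d_{k-1})$, so $r_k^2/2\le M_g^2(d_k^2+4d_{k-1}^2)$. Since $d_{-1}=0$ and $t_k/\gamma_{k+1}$ is nondecreasing, \eqref{eq:step} and \eqref{eq:E} give
\begin{equation}\label{eq:lam}
\sum_kt_k\big[\Lambda\ell_k^j-\ip{\lambda_{k+1}}{\ell_k}\big]\le\frac{t_0\gamma_0}2\Lambda^2+5M_g^2\sum_k\frac{t_{k+1}}{\gamma_{k+2}}d_k^2 .
\end{equation}

\emph{Index update for constraint $j$.} Take $a_k=-G_{k+1}^j$, $e_k=G_{k-1}^j-G_k^j$, $z=\hat y$ and $(\mu,L,r_k)=(\mu_y,L_g^{yy},L_g^{yx}d_k+H_g^y)$. By $\mu_y$-strong concavity, the bracket in \eqref{eq:step} is at least $g_j(x_{k+1},\hat y)-g_j(x_{k+1},y_{k+1}^j)$. By \eqref{eq:c2}, the $k$th term of \eqref{eq:E} is at most $2t_k[(L_g^{yx}d_k)^2+(H_g^y)^2]/\sigma_{k+1}$. Bounding $g_j(x_{k+1},y_{k+1}^j)-\ell_k^j$ by Assumption~\ref{as:lip}(b), we get
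\begin{equation}\label{eq:y}
\sum_kt_k\big[g_j(x_{k+1},\hat y)-\ell_k^j\big]\le R+\sum_kt_k\big(b_kd_k^2+H_g^xd_k\big).
\end{equation}

Add \eqref{eq:x}, \eqref{eq:lam} and $\Lambda$ times \eqref{eq:y}. All terms containing $\ell_k$ cancel, and by Jensen's inequality the left side is at least that of \eqref{eq:main}. By \eqref{eq:c2}, the terms in $d_k^2$ from \eqref{eq:x} and \eqref{eq:lam} total at most $-(\frac14+\frac1{12})\sum_{k=0}^Kt_k\tau_kd_k^2$. The share $\frac14$ combines with the terms $\Lambda t_kb_kd_k^2$ to give $\Psi(\Lambda)-\frac14t_K\tau_Kd_K^2\le\Psi(\Lambda)$. The share $\frac1{12}$ and the terms linear in $d_k$ total at most
\[
\sum_{k=0}^Kt_k\Big(h_kd_k-\frac{\tau_k}{12}d_k^2\Big)\le3\omega\sum_{k=0}^Kh_k^2\le3K\omega(H+\Lambda H_g^x)^2,
\]
where $h_0=\Lambda H_g^x$, $h_K=H$, and $h_k=H+\Lambda H_g^x$ for $0<k<K$.
\end{proof}

\begin{corollary}\label{cor}
Under \eqref{eq:c1} and \eqref{eq:c2}, for every $x\in\Xt$,
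\begin{align*}
\Gamma_K\ip{F(x)}{\xb_K-x}&\le\frac{t_0\tau_0}2\norm{x-x_0}^2+3K\omega H^2,\\
\Gamma_Kv(\xb_K)&\le\frac{t_0\tau_0}2\norm{x^*-x_0}^2+\frac{t_0\gamma_0}2\Lambda_*^2+3K\omega H_*^2+\Lambda_*R+\Psi(\Lambda_*).
\end{align*}
\end{corollary}

\begin{proof}
For the first bound take $\Lambda=0$ in \eqref{eq:main} and note that $\Psi(0)\le0$. For the second take $(x,\Lambda)=(x^*,\Lambda_*)$ and use \eqref{eq:pen}.
\end{proof}

In the two theorems below, the stated $\sigma_k$ is assumed positive, as the algorithm requires.

\begin{theorem}\label{thm:strong}
Let $\mu_F>0$ and $k_0\ge32\max\{1,L_F/\mu_F\}$, and set
\[
t_k=k+k_0+1,\qquad\tau_k=\mu_F(k+k_0),\qquad\gamma_k=\frac{55M_g^2}{\mu_Ft_k}.
\]
\begin{itemize}
\item[(i)] If $\mu_y>0$, let $k_0\ge8L_g^{yy}/\mu_y$ and $\sigma_k=\mu_y(k+k_0)/2$. Put $\underline\sigma:=\mu_y(k_0+1)/2$ and
\[
C_y:=\tfrac12k_0(k_0+1)\mu_yD_y^2+8K(H_g^y)^2/\mu_y .
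\]
\item[(ii)] If $\mu_y=0$, let $\sigma_k=t_k^{-1}\max\{\sqrt{128/5}\,(K+k_0)L_g^{yy},\ \sqrt K\,t_KH_g^y/D_y\}$. Put $\underline\sigma:=\max\{4L_g^{yy},H_g^y/D_y\}$ and
\[
C_y:=\sqrt{128/5}\,(K+k_0)L_g^{yy}D_y^2+5\sqrt K\,(K+k_0+1)H_g^yD_y .
\]
\end{itemize}
Then, with $N:=K(K+2k_0+1)$, for every $x\in\Xt$,
\begin{align}
\ip{F(x)}{\xb_K-x}&\le\frac1N\Big[k_0(k_0+1)\mu_F\norm{x-x_0}^2+\frac{7KH^2}{\mu_F}\Big],\label{eq:sgap}\\
v(\xb_K)&\le\frac1N\Big[k_0(k_0+1)\mu_F\norm{x^*-x_0}^2+\frac{55M_g^2\Lambda_*^2+7KH_*^2}{\mu_F}+\Lambda_*C_y+2\Psi(\Lambda_*)\Big].\label{eq:sfeas}
\end{align}
Moreover, let $L_*:=\Lambda_*(2L_g^{xx}+8(L_g^{yx})^2/\underline\sigma)$. Then $2\Psi(\Lambda_*)\le L_*^3D_X^2/\mu_F^2$ for every $K$, and $\Psi(\Lambda_*)\le0$ if $k_0\ge L_*/\mu_F$.
\end{theorem}

\begin{proof}
The three conditions in \eqref{eq:c1} hold with equality. Since $t_{k-1}\ge k_0\ge32$,
\[
\frac1{\tau_k}\Big(6L_F+\frac{30M_g^2t_{k+1}}{t_k\gamma_{k+2}}\Big)
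=\frac{6L_F}{\mu_Ft_{k-1}}+\frac6{11}\cdot\frac{t_{k+1}t_{k+2}}{t_{k-1}t_k}
\le\frac6{32}+\frac6{11}\cdot\frac{34\cdot35}{32\cdot33}<1 .
\]
In both cases $\sigma_k\ge4L_g^{yy}$ for $0\le k\le K$, and $\sigma_k\ge\underline\sigma$ for $1\le k\le K$. In (ii) this uses $\sqrt{128/5}\,(K+k_0)\ge4t_K$. Thus Corollary~\ref{cor} applies, with $\Gamma_K=N/2$ and $6\omega\le6\cdot33/(32\mu_F)\le7/\mu_F$. It remains to see that $2R\le C_y$. In (i) this follows from $t_k/\sigma_{k+1}=2/\mu_y$, and in (ii) from $H_g^yt_k/\sigma_{k+1}\le D_yt_K/\sqrt K$.

Finally, $4\Lambda_*b_k\le L_*$. So the $k$th term of $\Psi(\Lambda_*)$ can be positive only if $k+k_0<\rho:=L_*/\mu_F$. There are no such $k$ if $k_0\ge\rho$. Otherwise there are at most $\rho$ of them, and each contributes at most $\frac14\cdot2\rho L_*D_X^2$.
\end{proof}

\begin{theorem}\label{thm:mono}
Let $\mu_F=0$, and set $t_k=1$, $\gamma_k=\gamma\ge6M_g$ and $\tau_k=\max\{\tau',\tau\sqrt K\}$, where
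\[
\tau'\ge\max\big\{6L_F+5M_g,\ \Lambda_*(2L_g^{xx}+\tfrac12L_g^{yx})\big\},\qquad\tau\ge H_* .
\]
Let $\sigma'\ge\max\{4L_g^{yy},16L_g^{yx}\}$.
\begin{itemize}
\item[(i)] If $\mu_y>0$, let $k_0\ge\sigma'/\mu_y$ and $\sigma_k=(k+k_0+1)\mu_y$. Put
\[
C_y:=\tfrac12(k_0+1)\mu_yD_y^2+\frac{2(H_g^y)^2}{\mu_y}\ln\frac{K+k_0+1}{k_0+1}.
\]
\item[(ii)] If $\mu_y=0$, let $\sigma_k=\max\{\sigma',\sqrt KH_g^y/D_y\}$. Put $C_y:=\frac12\sigma'D_y^2+\frac52\sqrt KH_g^yD_y$.
\end{itemize}
Then for every $x\in\Xt$,
\begin{align}
\ip{F(x)}{\xb_K-x}&\le\Big(\frac{\tau'}{2K}+\frac\tau{2\sqrt K}\Big)\norm{x-x_0}^2+\frac{3H}{\sqrt K},\\
v(\xb_K)&\le\Big(\frac{\tau'}{2K}+\frac\tau{2\sqrt K}\Big)\norm{x^*-x_0}^2+\frac{3H_*}{\sqrt K}+\frac{\gamma\Lambda_*^2}{2K}+\frac{\Lambda_*C_y}K .
\end{align}
\end{theorem}

\begin{proof}
Again \eqref{eq:c1} holds with equality, and \eqref{eq:c2} follows from $30M_g^2/\gamma\le5M_g$ and $\sigma_k\ge\sigma'$. Since $\sigma_{k+1}\ge16L_g^{yx}$, we have $4\Lambda_*b_k\le\tau'$, so $\Psi(\Lambda_*)\le0$. Apply Corollary~\ref{cor} with $\Gamma_K=K$ and $\omega H\le\omega H_*\le1/\sqrt K$. The bound $R\le C_y$ follows in (i) from $\sum_k(k+k_0+2)^{-1}\le\ln\frac{K+k_0+1}{k_0+1}$, and in (ii) from $H_g^y/\sigma_{k+1}\le D_y/\sqrt K$.
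\end{proof}

\noindent\textbf{Remark.}
Let $H=0$, which is the case that the proof in \cite{TB} treats. Taking $\sigma'=\max\{\sqrt{128/5}\,L_g^{yy},16L_g^{yx}\}$ and $\gamma=6M_g$ or $12M_g$ in Theorem~\ref{thm:mono} gives \cite[Theorems 2.7 and 2.8]{TB}, under weaker conditions on $\tau'$ and with no larger constants.

Theorem~\ref{thm:strong} gives \cite[Theorems 2.5 and 2.6]{TB} with the corrections of Section~\ref{app:corr}, and likewise needs no knowledge of $\lambda^*$. The requirement $k_0\ge32$ adds nothing, because $L_F\ge\mu_F$ unless $X$ is a point. The thresholds on $k_0$ under which \cite{TB} asserts $\Psi\le0$ make each of the two summands of $L_*$ at most $\mu_F(k_0+1)/8$, so they imply ours.

\section{Conclusion}

The convergence theory of PD-ConEx rests on one estimate for an extrapolated projection step. We applied it to the primal variable, to the multiplier, and to the index of the most violated constraint. The sum bounds an exact penalty function, and hence both the VI gap and the infeasibility. Curvature enters only through the growth that \eqref{eq:c1} permits for $t_k\tau_k$ and $t_k\sigma_k$, which is why one argument serves all four regimes.

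\section{Appendix}

The proofs above do not depend on this section. It explains where our statements differ from those printed in \cite{TB}.

\subsection{Corrections to the Original Statements}\label{app:corr}

We read the point $x$ in the feasibility bounds of \cite{TB} as $x^*$, as in their derivation. In the examples below, $X=[-1,1]$, the index sets are points, and the step sizes are those of \cite{TB} with $M_g=1$ and $\tau=0$.

\paragraph{The constant $H$.}
The assumptions of \cite{TB} allow $H>0$, but the bounds omit it. Take $F=\operatorname{sign}$, $g\equiv-1$ and $x_0=1/(2\tau')$ in \cite[Theorem 2.8]{TB}. Then $x_1=-x_0$, $x_2=5x_0$ and $\xb_2=2x_0$. The gap at $x=x_0$ is positive, while the printed bound is zero.

\paragraph{The constant $M_g$.}
In \cite{TB}, $M_g$ is introduced for each $g_i$ separately but is used in the vector form of Assumption~\ref{as:lip}(d), which is the convention of \cite{BDK}. The two can differ by a factor $\sqrt m$, and the vector form is needed. Take $F\equiv-1$, $g_i(x)=x$ for all $i$, and a small $x_0>0$ in \cite[Theorem 2.8]{TB}. For large $m$ we get $x_1=-1$. The gap at $x=0$ is then $1$, while the printed bound is $\tau'x_0^2/2$.

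\paragraph{A factor $2$.}
For $\mu_F>0$, substituting $\Gamma_K=N/2$ in \cite[Corollary 1]{TB} gives twice the printed coefficient of $\norm{x-x_0}^2$. The same holds for the coefficient of $L_g^{yy}D_y^2$ in \cite[Theorem 2.5]{TB}. The printed gap bound is in fact false. Take $F(x)=x$, $g\equiv-1$, $x_0=1$, $K=2$ and $T=k_0+1$ large. Then $\xb_2=1-3/(2T)+O(T^{-2})$. At $x=1-4/T$ the gap is $5/(2T)+O(T^{-2})$, while the printed bound is $4/(2T+1)$.

\paragraph{The sum $\Psi$.}
Each term of our $\Psi$ is at most the corresponding term in \cite{TB}. There the sum starts at $k=1$, although the linearization error of step $k=0$ occurs in the derivation. We keep that term. It affects neither the bound $\Psi=O(1)$ nor the criterion for $\Psi\le0$.

\paragraph{The step size $\tau_k$.}
For $\mu_F>0$, \cite{TB} takes $\tau_k=\mu_Ft_k$. Then
\begin{equation}\label{eq:defect}
t_{k+1}\tau_{k+1}=t_k(\tau_k+2\mu_F)+\mu_F,
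\end{equation}
so the first condition of \eqref{eq:c1}, which \cite{TB} also requires, fails. Our choice $\tau_k=\mu_Ft_{k-1}$ satisfies it with equality.

\subsection{Rates for the Unshifted Step Size}\label{app:tau}

Take $\tau_k=\mu_Ft_k$ and keep the other parameters of Theorem~\ref{thm:strong}. All conditions of Proposition~\ref{prop:main} except the first still hold. By \eqref{eq:defect}, step $k$ of Lemma~\ref{lem:step} for the primal update acquires the extra term $\frac{\mu_F}2\norm{x-x_{k+1}}^2$.

Let $S(x):=\sum_k\norm{x-x_{k+1}}^2$, and let $B(x,\Lambda)$ be the right side of \eqref{eq:main} with each term of $\Psi$ replaced by its positive part. Run the proof of Proposition~\ref{prop:main} for the first $s$ iterations, $1\le s\le K$, and keep the terminal term that was discarded there. This gives
\begin{equation}\label{eq:pert}
\Gamma_s\big[\ip{F(x)}{\xb_s-x}+\Lambda v(\xb_s)\big]+\frac{\mu_Ft_s^2}4\norm{x-x_s}^2\le B(x,\Lambda)+\frac{\mu_F}2S(x).
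\end{equation}
Put $B_*:=B(x^*,\Lambda_*)$ and $C:=B_*+\frac{\mu_F}2S(x^*)$. At $(x^*,\Lambda_*)$ the bracket is at least $v(\xb_s)\ge0$ by \eqref{eq:pen}. Hence $\mu_F\norm{x^*-x_s}^2\le4C/t_s^2$, and summing over $s$ gives $\mu_FS(x^*)\le4C/t_0$. Since $t_0\ge33$, we obtain
\[
\Gamma_Kv(\xb_K)\le C\le\tfrac{33}{31}B_* .
\]
For the gap, insert $S(x)\le3K\norm{x-x_K}^2+3K\norm{x_K-x^*}^2+3S(x^*)$ into \eqref{eq:pert} with $s=K$ and $\Lambda=0$. Since $t_K^2\ge4Kt_0$, the first term is absorbed on the left, and the other two contribute at most $15C/(2t_0)$. Therefore
\[
\Gamma_K\ip{F(x)}{\xb_K-x}\le B(x,0)+8B_*/t_0\qquad\forall x\in\Xt .
\]
The estimates of $\omega$, $R$ and the positive terms of $\Psi$ in the proof of Theorem~\ref{thm:strong} remain valid for the larger $\tau_k$. So the first two rows of Table~\ref{tab:rates} hold for $\tau_k=\mu_Ft_k$ as well. We claim the sharper gap bound \eqref{eq:sgap}, which has no term $B_*$, only for the shifted step size.

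\end{document}
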